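# The exact cost of refining a time average when the required accuracy is not known in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-DOGSX algorithm improves a measurement of an infinite time average either by extending the current simulation or by restarting it with a smaller time step. It must choose without knowing the accuracy it will finally need. We determine the least possible cost of this ignorance under the algorithm's own error model, with known constants and no start-up cost. Cost is compared with that of the cheapest measurement of the final accuracy. We find the exact optimal ratio for deterministic restarts, for randomized restarts, and for policies that combine all runs linearly. For a third-order scheme these ratios are about 2.28, 1.38 and 1.04. At every order the first exceeds 2 and the third lies in $(1,4e/9]$. We also solve the third problem with Richardson extrapolation. For Gaussian sampling errors, in the limit of high confidence, adaptive procedures and nonlinear estimates cannot improve its ratio. An example shows that always taking the cheaper option can prevent α-DOGSX from converging.

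## I. Introduction

Consider an objective function $f(x)$ given by the infinite time average of an ergodic system. A simulation with time step $h$ and averaging length $T$ gives a measurement $f(x,h,T)$. Beyhaghi, Alimo, Zhao and Bewley [1], building on [2] and [3], model its uncertainty and cost by

$$\sigma(h,T)^2=(C_0h^p)^2+\frac{\sigma_0^2}{T},\qquad \text{cost}=\frac{T}{h^d}. \tag{1}$$

They take $d=1$, as is appropriate for an ODE. We allow any $p,d>0$, which also covers the joint refinement of space and time in a PDE.

Their algorithm, α-DOGSX, seeks a point where $f$ reaches a target value $f_0$. It repeatedly asks for a smaller uncertainty at a point that it has already measured. Increasing $T$ keeps the work already done, but cannot bring the uncertainty below $C_0h^p$. Decreasing $h$ requires a new run. Algorithm 2 of [1] takes whichever option meets the present request more cheaply. The conclusion of [1] states that, at high accuracy, the total cost approaches that of the most expensive measurement.

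This paper determines how well any rule can make this choice. We compare the total cost at a point with the cost that would have sufficed had the final request been known from the start.

When the final accuracy or budget is known, the best choice of $h$ and $T$ is well understood; see Frontin and Darmofal [4]. The multi-fidelity methods of [5, 6] charge each evaluation separately according to its accuracy, so the choice between extending and restarting does not arise. In multi-fidelity best-arm identification [7], the accuracy needed can be learned from the data, whereas here it is imposed from outside.

For an unknown final accuracy, the best applicable bounds we know come from online bidding. They give ratio 4 for deterministic rules and $e$ for randomized rules [8]; see also [9, 10]. These values are optimal when a run cannot be extended. Decreasing discretization parameters have also been studied for recursive statistical estimators [11, 12] and for diffusions [13]. We are not aware of earlier optimal ratios for (1).

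Two classical ideas are used below. Geometric schedules with a random phase, and lower bounds obtained by averaging over scales, come from linear search [14]. The duality between linear estimates and hardest pairs of alternatives comes from [15, 16].

Section II sets up the problem and gives an example on which α-DOGSX stalls. Section III finds the optimal ratios for policies that report a single run. Section IV finds the optimal ratio when all runs may be combined. Section V evaluates the ratios for the Lorenz error model of [1], and Section VI concludes.

## II. Refinement Policies for Problems with a Target Value

### A. Framework

Fix a design point. We assume that $C_0,\sigma_0,p,d$ are known, that $T$ may be any positive number, and that starting a run is free. Define

$$q=\frac dp,\qquad s=2+q,\qquad \lambda=\frac2s=\frac{2p}{2p+d}\in(0,1).$$

We call $\beta=C_0h^p$ the *level* of a run, and its cost divided by $\sigma_0^2C_0^q$ its *work*. A run of work $w$ at level $\beta$ has sampling variance $\beta^{-q}/w$. It therefore reaches uncertainty $\sigma>\beta$ when

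$$w=\frac{\beta^{-q}}{\sigma^2-\beta^2}. \tag{2}$$

This is smallest for $\beta^2=(1-\lambda)\sigma^2$, where it equals

$$W(\sigma)=\lambda^{-1}(1-\lambda)^{-q/2}\,\sigma^{-s}. \tag{3}$$

**Definition II.1.** An *allocation* is a finite measure $\mu$ with compact support in $(0,\infty)$. It records the work done at each level, and $|\mu|$ denotes its total mass. An atom represents a run, and a diffuse part represents a slowly varying time step.

**Definition II.2.** A *policy* assigns an allocation $\mu_\sigma$ to each requested uncertainty $\sigma\in(0,\sigma_1]$, with $\mu_\sigma\le\mu_{\sigma'}$ whenever $\sigma'\le\sigma$. It is a *single-run policy* if, for every $\sigma$, some atom of $\mu_\sigma$ has uncertainty at most $\sigma$. A *randomized* policy is a random choice of a policy, made independently of the final request. The *ratio* of a policy is

$$\limsup_{\sigma\to0}\ \frac{\mathbb E|\mu_\sigma|}{W(\sigma)}.$$

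A policy may keep several runs alive, resume an old run, or do more work than is requested. The upper bounds that we prove on this ratio hold for every $\sigma\le\sigma_1$, and not only in the limit.

**Remark 1.** This situation occurs within α-DOGSX. The algorithm keeps improving a point while its regression value exceeds $f_0$ by at most the current uncertainty. Let the regression interpolate at $x$, and let $f(x)=f_0+\sigma_*$. Suppose that measurements with uncertainty at least $\sigma_*$ return $f_0$, and that all others return $f(x)$. Every error is then within its uncertainty, as Assumption 3 of [1] requires.

The point is released exactly when its uncertainty falls below $\sigma_*$, and until then the measured values do not depend on $\sigma_*$. Any rule for choosing $(h,T)$ that always releases the point thus defines a single-run policy: take $\mu_\sigma$ to be its first state with uncertainty below $\sigma$. The lower bounds of Section III apply to every such rule.

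### B. An example on which α-DOGSX stalls

Algorithm 2 of [1] prints its trial steps as $h2^l$ and gives their cost only for $l\ge1$. Following the text around it, we read the steps as $h2^{-l}$ and charge the option $l=0$ for its additional time steps. Only the next result depends on this reading.

**Proposition II.1.** *Let $d=1$, and let the initial values satisfy $h_0\le T_0$ and $h_0\,\sigma(h_0,T_0)^2\le\sigma_0^2$. There is a problem satisfying Assumptions 1–3 and 5 of [1], with uncertainties given by (1), on which α-DOGSX runs forever at step $h_0$. Every candidate point has true value $f_0+C_0h_0^p$.*

*Proof.* Take the domain $[0,1]$, the initial points $0$ and $1$, and linear interpolation as the regression. Set

$$f(x)=f_0+C_0h_0^p(2x-1)^2,\qquad f(x,h,T)=f(x)+\sigma(h,T+h)-C_0h^p.$$

The target is attained at $x=1/2$. The function and the regressions have uniformly bounded first and second derivatives. Each measurement error lies in $[0,\sigma(h,T)]$.

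At either endpoint, the measurement with step $h_0$ exceeds $f_0$ by $\sigma(h_0,T+h_0)\le\sigma(h_0,T)$. An endpoint is therefore selected for improvement, and equation (31) of [1] requests the uncertainty $\sigma(h_0,T+h_0)$. Since $T\ge h_0$, this is more than half the current uncertainty, so the request is not capped.

Extending the run costs one time step. Restarting costs at least $2\sigma_0^2/(h_0\sigma(h_0,T_0)^2)\ge2$ time steps. The run is extended, and the same situation recurs. □

Thus the convergence theorem of [1], which is proved without discretization error, does not extend to this rule.

## III. Optimal Policies That Restart

### A. Algorithm

In this section a request $\sigma$ is labeled by $w=W(\sigma)$, and we write $\mu_w$ for its allocation. A level $\beta$ is labeled by the request for which it is optimal, namely $a=W(\beta/\sqrt{1-\lambda})$. Thus $a$ is proportional to $h^{-(2p+d)}$.

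By (2) and (3), level $a$ needs work $a\,g(w/a)$ to meet request $w$, where

$$g(t)=\frac{\lambda}{t^{-\lambda}-1+\lambda},\qquad 0<t<\bar t=(1-\lambda)^{-1/\lambda},$$

and $g=\infty$ on $[\bar t,\infty)$. The factor by which this work exceeds $w$ is $\varphi(w/a)$, where

$$\varphi(t)=\frac{g(t)}t=\frac{\lambda}{t^{1-\lambda}-(1-\lambda)t}. \tag{4}$$

The denominator in (4) is strictly concave, vanishes at $0$ and $\bar t$, and has maximum $\lambda$ at $t=1$. This gives two properties.

a. The function $\varphi$ is convex. It decreases from $\infty$ to $1$ on $(0,1]$ and increases to $\infty$ on $[1,\bar t)$.

b. The derivative $g'(t)=t^{1-\lambda}\varphi(t)^2$ is positive. On $[1,\bar t)$ it is at least $\varphi(t)$, and it increases from $1$ to $\infty$.

> **Algorithm 1** (geometric restarts).
>
> **Input:** $r>1$, $z\in(0,\bar t)$ and $a_0>0$. Put $a_k=a_0r^k$ for $k\in\mathbb Z$.
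>
> 1. On request $w$, find the $k$ with $a_{k-1}z<w\le a_kz$.
> 2. Start or extend the run at level $a_k$ until its work is $a_kg(w/a_k)$.

The abandoned runs have total work at most $a_kg(z)/(r-1)$. With $t=w/a_k\in(z/r,z]$, we therefore have

$$\frac{|\mu_w|}{w}\le\frac{g(z)}{(r-1)t}+\varphi(t). \tag{5}$$

### B. Analysis of deterministic policies

Let $\Gamma=(1,\infty)$ if all time steps are allowed. If the steps are restricted to $h_02^{-l}$, $l\in\mathbb Z$, let $\Gamma=\{2^{(2p+d)j}:j\ge1\}$.

**Theorem III.1.** *In either case, the least ratio of a deterministic single-run policy is*

$$R_{\rm det}=\min_{r\in\Gamma,\ 0<z<\bar t}\left\{\varphi(z/r)+\frac{r}{r-1}\,\varphi(z)\right\}>2. \tag{6}$$

*It is attained by Algorithm 1.*

*Proof.* The expression in braces exceeds 2. It tends to infinity as $r\to1$, $r\to\infty$, $z\to0$ or $z\to\bar t$. Hence the minimum is attained and exceeds 2.

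Run Algorithm 1 with a minimizing pair and an allowed level $a_0$. The right side of (5) is convex in $t$. It equals $R_{\rm det}$ at $t=z/r$ and takes the smaller value $r\varphi(z)/(r-1)$ at $t=z$. This proves the upper bound.

For the lower bound, suppose that a policy satisfies $|\mu_w|\le Rw$ for all $w\ge w_0$, where $R<R_{\rm det}$. Say that level $a$ *serves* $w\ge w_0$ if $\mu_w(\{a\})\ge a\,g(w/a)$. In that case $w/a$ belongs to the compact interval $[t_-,t_+]=\{\varphi\le R\}$. A serving atom has mass at least $w_0$, so only finitely many levels serve the requests in a bounded interval.

Given $w_{k-1}$, choose a level $a_k$ that serves requests arbitrarily close to $w_{k-1}$ from the right. Let $w_k>w_{k-1}$ be the supremum of all requests served by $a_k$. The levels $a_k$ are distinct, so $w_k\to\infty$ and $a_k\to\infty$. Define

$$z_k=\frac{w_k}{a_k}\in[t_-,t_+],\qquad r_k=\frac{a_{k+1}}{a_k},\qquad S_k=\frac1{a_k}\sum_{j<k}a_jg(z_j).$$

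For $w>w_k$, the allocation $\mu_w$ has mass at least $a_jg(z_j)$ at each level $a_j$ with $j\le k$. Letting $w$ decrease to $w_k$ through requests served by $a_{k+1}$ gives

$$\frac{S_k+g(z_k)}{z_k}+\varphi(z_k/r_k)\le R. \tag{7}$$

In particular, $S_k\le Rt_+$.

By definition, $S_{k+1}=(S_k+g(z_k))/r_k$. If $r_k<1$, then $S_{k+1}\ge S_k$. If $r_k>1$, then $r_k\in\Gamma$, and comparing (7) with (6) gives

$$\frac{g(z_k)}{r_k-1}-S_k\ge(R_{\rm det}-R)\,z_k.$$

The left side multiplied by $1-1/r_k$ is $S_{k+1}-S_k$. Thus, in both cases,

$$S_{k+1}-S_k\ge(R_{\rm det}-R)\,t_-\,(1-1/r_k)_+.$$

Since $a_k\to\infty$, the series $\sum(1-1/r_k)_+$ diverges. Hence $S_k\to\infty$, a contradiction. □

**Remark 2.** The same construction applies whenever $|\mu_w|\le Rw$ for all large $w$, with any finite $R$. Just after $w_k$ there are two runs of work at least $w_k$ each. Hence the total work divided by the work of the most expensive run has upper limit at least $R/(R-1)$. Even at a single design point, no deterministic single-run policy of finite ratio makes these two costs asymptotically equal.

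### C. Analysis of randomized policies

Here all time steps are allowed. Define

$$R_{\rm rand}=\min_{0<y<z<\bar t}\ \frac{\varphi(z)+\int_y^z\varphi(t)\,dt/t}{\ln(z/y)}. \tag{8}$$

By property a, the quotient exceeds 1 and tends to infinity at the boundary of its domain. The minimum is therefore attained and exceeds 1.

The next lemma bounds the range of requests that one run can serve, however it is interrupted and resumed.

**Lemma III.2.** *Let $G:(0,\infty)\to[0,\infty)$ be nondecreasing, and let $E=\{t:G(t)\ge g(t)\}$. Then*

$$\int_0^\infty\frac{G(t)}{t^2}\,dt\ \ge\ R_{\rm rand}\int_E\frac{dt}t.$$

*Proof.* Write $R=R_{\rm rand}$. Choose $y<1<\zeta$ with $\varphi(y)=g'(\zeta)=R$. By properties a and b, we have $\varphi\ge R$ on $(0,y]$ and $\varphi\le R$ on $[y,\zeta]$. Split $G$ into $G_1=\min\{G,g(\zeta)\}$ and $G_2=G-G_1$.

Let $\tau(v)=\inf\{t:G(t)\ge v\}$, so that $\tau(g(t))\le t$ on $E$. Fubini's theorem and the substitution $v=g(t)$ give

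$$\int_0^\infty\frac{G_2}{t^2}\,dt=\int_{g(\zeta)}^\infty\frac{dv}{\tau(v)}\ge\int_{E\cap(\zeta,\bar t)}\frac{g'(t)}t\,dt\ge R\int_{E\cap(\zeta,\bar t)}\frac{dt}t.$$

It remains to treat $G_1$ and $E_1=E\cap(0,\zeta]$. Put

$$D(t)=\frac{G_1(t)}{t^2}-\frac{R\,\mathbf 1_{E_1}(t)}{t}.$$

Since $G_1\ge g$ on $E_1$, we have $D\ge0$ on $(0,y]$. If $E_1\subset(0,y]$, we are done.

Otherwise let $z=\sup E_1\in(y,\zeta]$. On $(y,z)$ we have $D\ge(\varphi-R)/t$. This holds on $E_1$ because $G_1\ge g$, and off $E_1$ because $\varphi\le R$. On $(z,\infty)$ we have $D\ge g(z)/t^2$. Therefore, by (8),

$$\int_y^\infty D\,dt\ge\varphi(z)+\int_y^z\frac{\varphi-R}{t}\,dt\ge0.\qquad\square$$

**Theorem III.3.** *The least ratio of a randomized single-run policy is $R_{\rm rand}$. It is attained by Algorithm 1 with $(y,z)$ minimizing (8), $r=z/y$ and $a_0=r^U$, where $U$ is uniform on $[0,1]$.*

*Proof.* For this policy and any fixed request, $\ln t$ is uniform on $(\ln y,\ln z]$. The mean of the right side of (5) is then the quotient in (8).

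For the lower bound, fix one realization of any policy and numbers $w_0<X$. For each of the finitely many levels $a$ serving a request in $[w_0,X]$, apply Lemma III.2 to

$$G(t)=a^{-1}\mu_{\min\{at,X\}}(\{a\})\,\mathbf 1_{\{at\ge w_0\}}.$$

Every request in $[w_0,X]$ is served. Substituting $w=at$ and summing over $a$ therefore gives

$$\int_{w_0}^X\frac{|\mu_w|}{w^2}\,dw+\frac{|\mu_X|}{X}\ge R_{\rm rand}\ln\frac X{w_0}.$$

If $\mathbb E|\mu_w|\le Rw$ for all $w\ge w_0$, the left side has expectation at most $R(1+\ln(X/w_0))$. Letting $X\to\infty$ shows that $R\ge R_{\rm rand}$. □

## IV. Optimal Policies That Combine All Runs

An abandoned run still carries information about $f$. We now allow all runs to be combined, and we assume that separate stretches of simulation have uncorrelated sampling errors.

We also allow leading error terms to be removed by Richardson extrapolation. Fix $J\ge0$ and orders $0<p_1<\dots<p_J<p$, and put $\theta_j=p_j/p$. A run at level $\beta$ has mean $f+b(\beta)$, where $b$ belongs to the class $\mathcal B$ of Borel functions satisfying

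$$\Big|b(\beta)-\sum_{j=1}^Jc_j\beta^{\theta_j}\Big|\le\beta\quad\text{for all }\beta,\text{ for some }c\in\mathbb R^J. \tag{9}$$

The coefficients $c_j$ are unknown and unrestricted. The model (1) is the case $J=0$.

### A. Algorithm

For an allocation $\mu$, write $\langle u,v\rangle=\int uv\,\beta^q\,d\mu$, with norm $\|\cdot\|$. The measure $\beta^q\,d\mu$ is averaging time divided by $\sigma_0^2$.

**Definition IV.1.** A *linear estimate* weights the data at level $\beta$ by $\omega(\beta)\beta^q\,d\mu$, where $\langle\omega,1\rangle=1$. Its variance is $\|\omega\|^2$ and its largest bias is $B=\sup_{b\in\mathcal B}|\langle\omega,b\rangle|$. Its *uncertainty* is $(B^2+\|\omega\|^2)^{1/2}$. A policy is *pooled* if every $\mu_\sigma$ admits a linear estimate with uncertainty at most $\sigma$.

For one run and $J=0$, this uncertainty is exactly (1). Let $W_J(\sigma)$ be the least work of an allocation that admits uncertainty $\sigma$. The ratio of a pooled policy is measured against $W_J$. We will see that $W_0=W$.

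Define

$$F_c(\beta)=\beta^q\Big(\Big|1+\sum_jc_j\beta^{\theta_j}\Big|-\beta\Big)_+^2,\qquad \tilde F_c(\beta)=\int_0^1F_c(\beta t^{-1/s})\,dt,$$

$$K=\inf_c\max_\beta F_c(\beta),\qquad \tilde K=\inf_c\max_\beta\tilde F_c(\beta). \tag{10}$$

Both $F_c$ and $\tilde F_c$ are convex in $c$ and continuous in $\beta$. They vanish at $\beta=0$. Since $\theta_j<1$, they also vanish for large $\beta$, uniformly for bounded $c$.

**Lemma IV.1.** *The infima in (10) are attained, and $0<\tilde K<K$. There are probability measures $\nu,\tilde\nu$ with compact support in $(0,\infty)$ such that, for all $c$,*

$$\int F_c\,d\nu\ge K,\qquad\int\tilde F_c\,d\tilde\nu\ge\tilde K.$$

*Proof.* The two maxima in (10) are finite convex functions of $c$. They tend to infinity with $|c|$, because the powers $\beta^{\theta_j}$ are linearly independent in $L^2[1,2]$. Hence the infima are attained. They are positive because $F_c(\beta)>0$ for small $\beta>0$.

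If $c$ attains $K$, then $F_c\le K$ and $F_c$ vanishes for large $\beta$. Thus $\tilde F_c<K$ everywhere, which gives $\tilde K<K$.

We use the minimax theorem [17] in the following form. For a real function that is continuous and affine on a compact convex set, and convex in a second variable in $\mathbb R^J$, the maximum over the first variable and the infimum over the second commute. Apply this to $\int F_c\,d\nu$, with $\nu$ ranging over probability measures on $[0,\infty]$. We obtain $\nu$ with $\int F_c\,d\nu\ge K$ for all $c$. For a $c$ attaining $K$, this measure must be concentrated on $\{F_c=K\}$, a compact subset of $(0,\infty)$. The same argument gives $\tilde\nu$. □

Let $\tilde c$ attain $\tilde K$. Choose $\bar u$ such that $F_c=0$ on $[\bar u,\infty)$ for all $c$ near $\tilde c$. Requests are now labeled by $\Delta=\sigma/\sqrt{1-\lambda}\in(0,\Delta_1]$.

> **Algorithm 2** (continuous refinement).
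>
> **Input:** $\iota>0$. Put $A=\iota/\tilde K$.
>
> 1. When the work counter reads $t$, spread the next work over the levels $u(A/t)^{1/s}$, with $u$ distributed according to $\tilde\nu$. Work assigned to levels above $\bar u\Delta_1$ is counted but skipped.
> 2. On request $\Delta$, continue until $t=A\Delta^{-s}$.
> 3. Report the linear estimate given by Lemma IV.2.

For $J=0$, we may take $\tilde\nu$ to be a point mass. The time step then decreases like $t^{-1/(2p+d)}$. The estimate is a time average with weight proportional to $(\Delta-C_0h^p)_+$.

### B. Analysis of Algorithm 2

Define

$$I_\mu(\Delta)=\inf_{b\in\mathcal B}\|\Delta+b\|^2=\Delta^s\inf_c\int F_c(\beta/\Delta)\,d\mu(\beta). \tag{11}$$

The second form follows by choosing the remainder in (9) pointwise and rescaling $c$. The next lemma is the duality of [15, 16]. We include its proof for completeness.

**Lemma IV.2.** *Every linear estimate satisfies $\Delta\le B+\|\omega\|\sqrt{I_\mu(\Delta)}$ for all $\Delta>0$. If $I_\mu(\Delta)>0$, some linear estimate gives equality at that $\Delta$.*

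*Proof.* For $b\in\mathcal B$ we have $\Delta-B\le\langle\omega,\Delta+b\rangle\le\|\omega\|\,\|\Delta+b\|$. This proves the inequality.

Let $\psi$ be the element of least norm in the closure of the convex set $\Delta+\mathcal B$. Then $\langle\psi,\Delta+b\rangle\ge\|\psi\|^2=I_\mu(\Delta)$ for all $b\in\mathcal B$. Taking $b=0$ shows that $\langle\psi,1\rangle>0$. For $\omega=\psi/\langle\psi,1\rangle$ we obtain $\Delta+\langle\omega,b\rangle\ge\|\omega\|\sqrt{I_\mu(\Delta)}$. Since $\mathcal B=-\mathcal B$, this gives the reverse inequality. □

The following lemma is the source of both lower bounds in this section.

**Lemma IV.3.** *Let $\mu_\Delta$ be possibly random allocations that increase as $\Delta$ decreases. Suppose that*

$$\Delta^s\,\mathbb E\int F_{\tilde c}(\beta/\Delta)\,d\mu_\Delta\ge\iota\quad\text{for all }\Delta\le\Delta_1.$$

*Then $\limsup_{\Delta\to0}\Delta^s\,\mathbb E|\mu_\Delta|\ge\iota/\tilde K$.*

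*Proof.* Index the allocations by $w=\Delta^{-s}$, and suppose that $\mathbb E|\mu_w|\le Lw$ for $w\ge w_0$. Let $\pi(d\xi,d\beta)$ record the request $\xi$ and the level $\beta$ at which the expected work is done:

$$\pi([w_0,w]\times\cdot)=\lim_{w'\downarrow w}\mathbb E\mu_{w'}.$$

This measure dominates $\mathbb E\mu_w$ and has mass at most $Lw$. The hypothesis gives

$$\iota w\le\int_{\xi\le w}F_{\tilde c}(\beta w^{1/s})\,d\pi. \tag{12}$$

The substitution $w=\xi/t$ shows that

$$\int_\xi^\infty F_{\tilde c}(\beta w^{1/s})\frac{dw}{w^2}=\frac{\tilde F_{\tilde c}(\beta\xi^{1/s})}{\xi}\le\frac{\tilde K}\xi.$$

Integrate (12) against $dw/w^2$ over $[w_0,X]$. Exchanging the integrals and then integrating by parts gives

$$\iota\ln\frac X{w_0}\le\tilde K\int_{\xi\le X}\frac{d\pi}\xi\le\tilde KL\Big(1+\ln\frac X{w_0}\Big).$$

Now let $X\to\infty$. □

**Theorem IV.4.** *For every $J\ge0$, the least ratio of a pooled policy, deterministic or randomized, is*

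$$R_{\rm pool}=K/\tilde K>1.$$

*It is attained by Algorithm 2 with $\iota=\lambda/(1-\lambda)$. For $J=0$ we have $W_0=W$ and*

$$R_{\rm pool}=\frac{\lambda^2(1-\lambda)^q}{s\,\max\limits_{0<u<1}u^s\left(\frac1{2u^2}-\frac2u+\frac32-\ln u\right)}\le\frac{4e}9. \tag{13}$$

*Proof.* Put $\iota=\lambda/(1-\lambda)$.

*Lower bounds.* By Lemma IV.2 and the Cauchy–Schwarz inequality, uncertainty at most $\sigma$ implies $\Delta^2\le\sigma^2(1+I_\mu(\Delta))$. For $\Delta=\sigma/\sqrt{1-\lambda}$, this says that $I_\mu(\Delta)\ge\iota$. By (10) and (11),

$$W_J(\sigma)\ge\frac{\iota}{K}\,\Delta^{-s}. \tag{14}$$

By (11) and Lemma IV.3, every pooled policy satisfies

$$\limsup_{\Delta\to0}\Delta^s\,\mathbb E|\mu_\Delta|\ge\frac{\iota}{\tilde K}. \tag{15}$$

*Matching allocations.* We exhibit two allocations such that

$$I_\mu(\Delta')\le\iota\,(\Delta'/\Delta)^s\ \text{ for all }\Delta'>0,\quad\text{with equality at }\Delta'=\Delta. \tag{16}$$

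The first distributes the work $\iota\Delta^{-s}/K$ over the levels $u\Delta$, with $u$ distributed according to $\nu$. Here (16) follows from (11) and Lemma IV.1.

The second is the allocation of Algorithm 2, whose work is at most $t=\iota\Delta^{-s}/\tilde K$. If nothing is skipped, then

$$\int F_c(\beta/\Delta')\,d\mu=t\int\tilde F_c(u\Delta/\Delta')\,d\tilde\nu(u).$$

For $c=\tilde c$ this is at most $t\tilde K$. For $\Delta'=\Delta$ it is at least $t\tilde K$ for every $c$. Skipping work preserves the upper bound. At $\Delta'=\Delta$, skipping does not change the integral for $c$ near $\tilde c$. Thus $\tilde c$ remains a local minimizer, and by convexity a global one. This proves (16).

*Uncertainty.* For either allocation, take the estimate that gives equality at $\Delta$ in Lemma IV.2. By that lemma and (16),

$$\Delta'\le B+\|\omega\|\sqrt\iota\,(\Delta'/\Delta)^{s/2}$$

for all $\Delta'$, with equality at $\Delta$. The derivatives of the two sides must agree there. Hence $\|\omega\|\sqrt\iota=\lambda\Delta$ and $B=(1-\lambda)\Delta$, so

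$$B^2+\|\omega\|^2=(1-\lambda)\Delta^2=\sigma^2.$$

Thus (14) is an equality and Algorithm 2 attains (15). The optimal ratio is $K/\tilde K$.

*The case $J=0$.* Here $F(\beta)=\beta^q(1-\beta)_+^2$ has maximum $K=\lambda^2(1-\lambda)^q$ at $\beta=1-\lambda$. Substitution in (14) gives $W_0=W$. Also, for $V\ge0$,

$$\tilde F(e^{-V})=s\,e^{-sV}\int_0^V(e^v-1)^2\,dv,$$

and evaluating the integral gives the equality in (13).

Put $v_*=-\ln(1-\lambda)\ge\lambda$, so that $K=e^{-sv_*}(e^{v_*}-1)^2$. By convexity,

$$e^v-1\ge(e^{v_*}-1)\Big(1+\frac{v-v_*}\lambda\Big).$$

Take $V=v_*+\lambda/2$ and integrate the square of this bound over $[v_*-\lambda,V]$. Since $s\lambda=2$, we obtain $\tilde K\ge s\,e^{-1}(9\lambda/8)K=9K/(4e)$. □

### C. Adaptive procedures and nonlinear estimates

We now assume Gaussian sampling errors and let the allocations depend on the data.

**Definition IV.2.** A *procedure* works in rounds. In each round it chooses an additional allocation, using earlier data and any randomization. It then observes jointly Gaussian variables $Y(\omega)$ with means $\langle\omega,f+b\rangle$ and covariances $\langle\omega,\omega'\rangle$. The inner products refer to that round's allocation, and the noise is fresh in each round. For an atom, this amounts to observing the average of one run.

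The procedure *meets $\Delta$ at risk $\delta$* if, at an almost surely finite stopping round, it reports $\hat f_\Delta$ with

$$\mathbb P(|\hat f_\Delta-f|\ge\Delta)\le\delta\quad\text{for all }f\in\mathbb R,\ b\in\mathcal B.$$

Let $\mu_\Delta$ be its total allocation at that round. An *open-ended* procedure meets each $\Delta\le\Delta_1$ at risk $\delta$, at rounds that do not decrease as $\Delta$ decreases.

**Theorem IV.5.** *Let $0<\delta<1/2$, and put*

$$\iota_-=\Big(\sqrt{1+2\ln(1/(2\delta))}-1\Big)^2,\qquad \iota_+=2\ln(1/\delta).$$

1. *Over procedures that meet one given $\Delta$, the infimum of $\Delta^s\sup_{f,b}\mathbb E|\mu_\Delta|$ lies in $[\iota_-/K,\ \iota_+/K]$.*
2. *Over open-ended procedures, the infimum of $\limsup_{\Delta\to0}\Delta^s\sup_{f,b}\mathbb E|\mu_\Delta|$ lies in $[\iota_-/\tilde K,\ \iota_+/\tilde K]$.*

*In particular, the second infimum divided by the first tends to $R_{\rm pool}$ as $\delta\to0$.*

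*Proof.* Fix $\Delta$ and $c$, and define

$$P(\beta)=\Delta\Big(1+\sum_jc_j(\beta/\Delta)^{\theta_j}\Big),\qquad\psi=\operatorname{sign}(P)\,(|P|-\beta)_+.$$

Then $\psi-\Delta\in\mathcal B$. Hence $\pm\psi$ are admissible mean curves with true values $f=\pm\Delta$. Denote the corresponding laws by $\mathbb P_\pm$, and the law for $f=0$, $b=0$ by $\mathbb P_0$.

Let $M$ be the sum of the observations $Y(\psi)$ up to the stopping round, and let

$$Q=\int\psi^2\beta^q\,d\mu_\Delta=\Delta^s\int F_c(\beta/\Delta)\,d\mu_\Delta.$$

We claim that $\mathbb E_0Q\ge\iota_-$, and we may assume that this expectation is finite. Under $\mathbb P_0$, the variable $M$ is a stopped martingale with $\mathbb E_0M^2=\mathbb E_0Q$. The likelihood ratio of $\mathbb P_\pm$ to $\mathbb P_0$ at the stopping round is $\exp(\pm M-Q/2)$. Therefore

$$\mathbb E_0e^{-|M|-Q/2}\le\mathbb P_+(\hat f_\Delta\le0)+\mathbb P_-(\hat f_\Delta>0)\le2\delta.$$

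Jensen's inequality gives $\sqrt{\mathbb E_0Q}+\mathbb E_0Q/2\ge\ln(1/(2\delta))$, which proves the claim. Taking $c$ to attain $K$ gives the first lower bound. Taking $c=\tilde c$ and applying Lemma IV.3 gives the second.

For the upper bounds, use the two allocations satisfying (16), now with $\iota=\iota_+$. The estimate of Lemma IV.2 has $\Delta-B=\|\omega\|\sqrt{\iota_+}$. Its error can reach $\Delta$ only if a standard normal variable reaches $\sqrt{\iota_+}$ in absolute value. This has probability at most $e^{-\iota_+/2}=\delta$.

To run Algorithm 2 in rounds, round each request down to the sequence $\Delta_1(1+\eta)^{-i}$. This multiplies the work bound by at most $(1+\eta)^s$, and $\eta>0$ is arbitrary. □

## V. The Ratios for the Lorenz Error Model

Table 1 lists numerical values of (6), (8) and (13). No proof above depends on them.

**Table 1.** Approximate optimal ratios for an ODE ($d=1$), without extrapolation.

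| Order $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Deterministic restarts, steps $h_02^{-l}$ | 2.483 | 2.527 | 2.612 | 2.680 |
| Deterministic restarts, any steps | 2.458 | 2.342 | 2.279 | 2.238 |
| Randomized restarts | 1.533 | 1.435 | 1.380 | 1.343 |
| All runs combined | 1.089 | 1.058 | 1.044 | 1.035 |

The Lorenz example of [1] uses $p=3$. With its steps restricted to powers of two, every deterministic single-run policy has ratio at least about 2.61.

For this order, Algorithm 2 keeps the current time step at about 0.84 times the step that would be optimal for the current request. It weights the trajectory in proportion to $(\sqrt7\,\sigma-C_0h^3)_+$. Its cost exceeds the ideal by about 4.4%, and by Theorem IV.4 no pooled policy guarantees less.

**Remark 3.** For $J=0$ the time step need not vary continuously. Round each step down to a geometric grid of ratio $1+\eta$, keeping the averaging times and the weights. The bias bound and the variance do not increase, and the cost grows by a factor of at most $(1+\eta)^d$. Each request then involves finitely many constant-step runs.

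## VI. Conclusion

We have determined how far the refinement rule of α-DOGSX can be improved under the error model (1). Taking the cheaper option at each request can stall. The best deterministic restarts cost more than twice the ideal measurement in the worst case, whatever the order of the scheme. Randomized restarts achieve exactly the ratio (8). Combining all runs, without extrapolation, reduces the excess to less than 21% at every order, but cannot remove it. The deterministic upper bounds hold at each design point separately, so they can be summed over the points of an optimization.

These results assume known error constants, no start-up cost, and no advance information about the final request. For adaptive procedures with nonlinear estimates, the ratio is determined only for Gaussian errors and in the limit of high confidence. Its exact value at a fixed confidence level remains open.
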